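# Bayesian Nonparametric Prediction with an Unknown Superposition of Gamma Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the priors obtained by normalizing a finite or infinite superposition of independent gamma processes with a given non-atomic base measure, and ask how much is lost in prediction when the superposition is unknown. The loss is the expected Kullback–Leibler divergence from the correct predictive distributions, summed over the first $n$ observations. We prove that its minimax value is $(1+o(1))\log^3 n/(12\pi^2)$. Over a neighbourhood of a normalized generalized gamma process of index $\sigma\in(0,1)$, the constant becomes $\sigma^2/(12\pi^2)$. A single mixture of finite superpositions with integer scale parameters attains all these constants. A second, elementary mixture achieves the order $\log^3 n$ for every individual sample. For fixed $t>1$, both mixtures predict the number of new species in $tn$ further observations with mean squared error at most $n^{2-\omega+o(1)}$, where $\omega=(4/\pi)\arctan t^{-1/2}$. This exponent is minimax over the class.

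**AMS Mathematics Subject Classifications:** 62F15, 60G57, 62C20.

**Key words:** Bayesian nonparametric inference, generalized Dirichlet process, generalized gamma convolutions, minimax redundancy, predictive distributions, species sampling.

## 1. Introduction

The Dirichlet process of Ferguson (1973) is a normalized gamma process. Other subordinators lead to the normalized random measures of Regazzini et al. (2003). Lijoi et al. (2005) analysed the *generalized Dirichlet process*, in which gamma processes with scale parameters $1,\dots,\gamma$ are added before normalizing. They obtained predictive weights that depend on the observed frequencies, and suggested choosing the parameters by matching prior moments. Nothing, however, singles out a particular number of components or a particular set of scales. Can the superposition be left unspecified and learned from the sample, and at what price? Here we determine that price to first order.

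Let $\mathcal T$ be the set of non-zero measures $\mu$ on $(0,\infty)$ such that
$$\psi_\mu(u)=\int\log(1+u/\lambda)\,\mu(d\lambda)<\infty,\qquad u>0 .$$
These are the *Thorin measures* (Bondesson, 1992). The function $\psi_\mu$ is the Laplace exponent of a subordinator with Lévy density $s^{-1}\int e^{-\lambda s}\mu(d\lambda)$. Let $(J_i)$ be its jumps on $[0,1]$, and set
$$\tilde P=\sum_i\frac{J_i}{T}\,\delta_{Z_i},\qquad T=\sum_iJ_i .$$
The $Z_i$ are i.i.d. from a fixed non-atomic distribution $H$, independently of the jumps. Given $\tilde P$, the observations $X_1,X_2,\dots$ are i.i.d. from $\tilde P$. Dilating $\mu$ does not change the law of $\tilde P$.

We write $\mathcal G$ for the finite superpositions $\mu=\sum_{i=1}^\gamma a_i\delta_{\lambda_i}$ with positive integers $\lambda_i$. The prior of Lijoi et al. (2005) has $a_i=a$ and $\lambda_i=i$. The class $\mathcal T$ also contains
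$$\mu^0(d\lambda)=a(\lambda-\beta)^{\sigma-1}\mathbf 1\{\lambda>\beta\}\,d\lambda,\qquad a>0,\ \beta\ge0,\ 0<\sigma<1. \tag{1}$$
This gives the normalized generalized gamma process, including the normalized stable and inverse Gaussian processes.

Our main result concerns the expected cumulative logarithmic loss caused by not knowing $\mu$. Its minimax value over $\mathcal T$, or over $\mathcal G$, is
$$(1+o(1))\,\frac{\log^3 n}{12\pi^2},$$
and it is attained by a hyperprior on $\mathcal G$ that does not depend on $n$. The same hyperprior attains the smaller minimax constant $\sigma^2/(12\pi^2)$ over measures lying within a factor $1\pm\varepsilon$ of (1). These risks, and those of Section 4, are averages over $\tilde P$ and the sample, with the worst case taken over $\mu$.

It is useful to place this result among earlier ones. In information theory the quantity at issue is called pattern redundancy (Orlitsky et al., 2004). Over all populations it has order $n^{1/3}$, up to logarithmic factors (Acharya et al., 2012). In regular parametric models, redundancy has order $\log n$ (Clarke and Barron, 1990). Thus the infinite-dimensional class $\mathcal T$ costs little more than a parametric family. Sharp constants are known for some infinite-dimensional classes of labelled i.i.d. sequences (Bontemps, 2011), but we know of none for random partitions. Within Bayesian nonparametrics, Favaro et al. (2011) studied the generalized Dirichlet process further, Balocchi et al. (2022) considered learning the two Pitman–Yor parameters, and Catalano and Lavenant (2023) obtained merging rates for given pairs of gamma and generalized gamma priors.

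Our proofs use the relation between redundancy and metric entropy (Haussler and Opper, 1997; Yang and Barron, 1999), and a version of the entropy calculation of Kolmogorov and Tikhomirov (1959) for analytic functions. The i.i.d. theory does not apply directly, because only one realization of $\tilde P$ is sampled and its total mass $T$ is not observed.

Section 2 introduces an explicit hyperprior whose partition distribution dominates the whole class. Section 3 contains the main result. Section 4 treats the number of new species, and Section 5 hierarchical mixtures. All proofs are in Appendix A.

## 2. Partition Distributions

The ties among $X_1,\dots,X_n$ define a partition $\Pi_n$ of $\{1,\dots,n\}$, whose law we denote by $P^n_\mu$. Given $\Pi_n$, the distinct values are i.i.d. from $H$, so $\Pi_n$ is sufficient for $\mu$. Let $K_{n,j}$ be the number of blocks of size at least $j$, and let $K_n=K_{n,1}$. Put
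$$h_j(\mu)=\int(1+\lambda)^{-j}\mu(d\lambda),\qquad \kappa_j(\mu)=\sum_{i\ge j}\frac{h_i(\mu)}{i},$$
and let $\mu_u$ be the image of $\mu$ under $\lambda\mapsto\lambda/u$. Then $\kappa_1(\mu_u)=\psi_\mu(u)$ and $h_1(\mu_u)=u\psi_\mu'(u)$.

For a partition $\varpi$ with block sizes $n_1,\dots,n_k$, the formula of Pitman (2003) reads
$$P^n_\mu(\varpi)=\chi(\varpi)\int_0^\infty\Lambda_\varpi(\mu_u)\,\frac{du}{u}, \tag{2}$$
where
$$\chi(\varpi)=\frac{\prod_i\Gamma(n_i)}{\Gamma(n)},\qquad \Lambda_\varpi(\mu)=e^{-\kappa_1(\mu)}\prod_{i=1}^kh_{n_i}(\mu).$$

Define a hyperprior $W_0$ on $\mathcal G$ as follows. The number of components has $\mathbb P(\gamma=g)=2^{-g}$ for $g\ge1$. Given $\gamma$, all parameters are independent, each $a_i$ has density $(1+a)^{-2}$ on $(0,\infty)$, and $\mathbb P(\lambda_i=l)=1/\{l(l+1)\}$ for $l\ge1$. Set $Q_0^n=\int P^n_\mu\,W_0(d\mu)$.

**PROPOSITION 1.** *There is an absolute constant $C$ such that, for every $n\ge2$, every $\mu\in\mathcal T$ and every partition $\varpi$ of $\{1,\dots,n\}$,*
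$$P^n_\mu(\varpi)\le e^{C\log^3n}\,Q^n_0(\varpi).$$

No assumption is made on how the data arose, and $\mu$ may be chosen after seeing them. Proposition 3 shows that the order $\log^3n$ cannot be improved.

## 3. Predictive Distributions

A prediction rule assigns, at each step, probabilities to the species already seen and to a new one. Such a rule, exchangeable or not, defines a law $Q^n$ on partitions. By the chain rule,
$$\mathrm{KL}(P^n_\mu\,\|\,Q^n)=\sum_{i=1}^{n-1}\mathrm E_\mu\,\mathrm{KL}\big(P_\mu(\Pi_{i+1}\in\cdot\mid\Pi_i)\,\big\|\,Q(\Pi_{i+1}\in\cdot\mid\Pi_i)\big).$$
This is the total excess logarithmic loss relative to a statistician who knows $\mu$. For $\mathcal C\subset\mathcal T$ define
$$R_n(\mathcal C)=\inf_{Q^n}\,\sup_{\mu\in\mathcal C}\mathrm{KL}(P^n_\mu\,\|\,Q^n),$$
where the infimum is over all laws on partitions. We first give a bound that adapts to the frequencies generated by $\mu$.

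**PROPOSITION 2.** *There are a probability measure $W\ge W_0/2$ on $\mathcal G$ and an absolute constant $C$ such that $Q_*^n=\int P^n_\mu\,W(d\mu)$ satisfies, for all $n\ge2$ and $\mu\in\mathcal T$,*
$$\mathrm{KL}(P^n_\mu\,\|\,Q_*^n)\le\frac1{4\pi^2}\,\mathrm E_\mu\sum_{j=1}^n\frac{\log^2(1+K_{n,j})}{j}+C\log^{11/4}n. \tag{3}$$

For $\mu^0$ as in (1) and $0<\varepsilon<1$, let
$$\mathcal T(\mu^0,\varepsilon)=\{\mu:(1-\varepsilon)\mu^0\le\mu\le(1+\varepsilon)\mu^0\}.$$
The main result of the paper states that (3) is sharp, both locally and globally.

**PROPOSITION 3.** *For fixed $\mu^0$ of index $\sigma$ and fixed $\varepsilon\in(0,1)$, as $n\to\infty$,*
$$R_n\big(\mathcal T(\mu^0,\varepsilon)\big)=\frac{\sigma^2}{12\pi^2}\log^3n+O(\log^{11/4}n). \tag{4}$$
*Moreover,*
$$R_n(\mathcal G)=R_n(\mathcal T)=\frac{1+o(1)}{12\pi^2}\log^3n. \tag{5}$$
*The rule $Q_*$ attains (5), and attains (4) for every $\mu^0$ and $\varepsilon$.*

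In particular, the average divergence per observation between the predictive distributions of $Q_*$ and the correct ones is $O(n^{-1}\log^3n)$, uniformly over $\mathcal T$. By (4), knowing the discount parameter, and even knowing $\mu$ to within one percent, does not reduce the order of the cost.

*Remark.* The constant has a heuristic explanation. Under (1), about $e^{2s}=(ne^{-v})^\sigma$ species have log-frequency near $v$, so their number has relative noise $e^{-s}$. An oscillation of $\mu$ with frequency $\xi$ in $\log\lambda$ reaches these counts damped by a gamma function, roughly $e^{-\pi|\xi|/2}$. The information per unit of $v$ is therefore
$$\frac1{2\pi}\int\Big(s-\frac{\pi|\xi|}2\Big)_+d\xi=\frac{s^2}{\pi^2}.$$
Integrating over $0<v<\log n$ gives the leading term of (4).

*Remark.* By linearity and convexity, Propositions 1 and 2 also hold for mixtures of members of $\mathcal T$. These include the Pitman–Yor processes with positive concentration parameter (Pitman and Yor, 1997, Proposition 21).

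## 4. Number of New Species

A standard use of predictive distributions is to forecast the number $K_{n+m}-K_n$ of new species in $m$ further observations (Lijoi et al., 2007). Take $m=\lfloor tn\rfloor$ with $t>1$, beyond the range of the estimator of Good and Toulmin (1956).

Over arbitrary populations, Orlitsky et al. (2016) obtained polynomial rates. Polyanskiy and Wu (2019) showed that the minimax mean squared error is $n^{2-2/(1+t)}$ up to logarithmic factors, and Eriksson (2026) improved those factors. Favaro and Naulet (2021) obtained faster rates for populations close to a single power law. The class $\mathcal T$ lies between these settings, since it is infinite-dimensional and imposes no power law.

**PROPOSITION 4.** *Fix $t>1$, and let $m=\lfloor tn\rfloor$ and $\omega=(4/\pi)\arctan t^{-1/2}$. Let $\tilde K$ be the posterior mean of $K_{n+m}$ given $\Pi_n$, under either $W_0$ or $W$. Then, for $n\ge2$,*
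$$\sup_{\mu\in\mathcal T}\mathrm E_\mu(\tilde K-K_{n+m})^2\le C_t\,n^{2-\omega}\log^5n .$$
*Conversely, with the infimum over all functions $\hat K$ of $\Pi_n$,*
$$\inf_{\hat K}\,\sup_{\mu\in\mathcal G}\mathrm E_\mu(\hat K-K_{n+m})^2\ge n^{2-\omega-o(1)} .$$

One has $\omega>2/(1+t)$ for every $t>1$. Indeed, with $\theta=\arctan t^{-1/2}$, this says $4\theta/\pi>1-\cos2\theta$, which follows from strict convexity on $(0,\pi/4)$. For example, at $t=3$ the mean squared error falls from $n^{3/2}$ to $n^{4/3}$, up to factors $n^{o(1)}$. The ordinary Bayes estimate achieves this without any tuning to $n$ or $t$.

## 5. Hierarchical Mixtures

Lijoi et al. (2005) used their prior as a mixing distribution. Suppose that, given the latent $X_i$ and a parameter $\theta$, the observations $Y_i$ are independent with densities $f(\cdot\mid X_i,\theta)$. Suppose also that $\theta$ has a fixed prior and is independent of the $X_i$. Let $f^n_\mu$ be the resulting marginal density of $(Y_1,\dots,Y_n)$, and set $f^n_{W_0}=\int f^n_\mu\,W_0(d\mu)$.

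**COROLLARY 5.** *With the constant of Proposition 1, one has $f^n_\mu\le e^{C\log^3n}f^n_{W_0}$ for every kernel, every $n\ge2$ and every $\mu\in\mathcal T$. Consequently, for any joint density $f^n$ of the data,*
$$\mathrm{KL}(f^n\,\|\,f^n_{W_0})\le\inf_{\mu\in\mathcal T}\mathrm{KL}(f^n\,\|\,f^n_\mu)+C\log^3n .$$

Hence, for a given kernel and base measure, one hierarchical model predicts within $C n^{-1}\log^3n$ per observation of the best Dirichlet, generalized Dirichlet or normalized generalized gamma mixture.

Three limitations should be noted. The sharp constant is proved for $W$, which is built from nets, while for $W_0$ we prove only the order. The remainder in (3) is too large to give numerical guidance at moderate $n$. Finally, our lower bounds concern observed partitions, and we do not claim that Corollary 5 is sharp for a particular kernel.

## Appendix A

Write $\ell=\log n$. The positive constants $c,C$ may change from line to line. They are absolute, except that they may depend on $(\mu^0,\varepsilon)$ in the proof of Proposition 3 and on $t$ in that of Proposition 4. We take $n$ large. Since $Q_0^n(\varpi)>0$ for all $\varpi$, the upper bounds extend to all $n\ge2$ by enlarging $C$.

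*Preliminaries.* For $1\le u\le1+1/n$ one has $h_j(\mu_u)\ge h_j(\mu)$ and $\psi_\mu(u)\le u\psi_\mu(1)$. Thus (2) gives
$$P^n_\mu(\varpi)\ge c\,n^{-1}\chi(\varpi)\Lambda_\varpi(\mu)\qquad\text{if }\kappa_1(\mu)\le Cn. \tag{A1}$$

Next, restrict $\mu$ to $[1/N,N]$ and round each point up to a multiple of $N^{-2}$. As $N\to\infty$, all the quantities $h_j(\mu_u)$ and $\kappa_j(\mu_u)$ converge to their original values, by dominated convergence. Fatou's lemma applies to (2), and the probabilities sum to one, so the partition laws converge. After a dilation we conclude that
$$\{P^n_\mu:\mu\in\mathcal G\}\text{ is dense in }\{P^n_\mu:\mu\in\mathcal T\}\text{ for every }n. \tag{A2}$$

We use the usual embedding in continuous time. Given the jumps, species $i$ appears at the times of a Poisson process of rate $J_i$. The labels, in order of arrival, form a sample from $\tilde P$. The $n$th arrival occurs at $U_n=S_n/T$, where $(S_i)$ are the points of a unit Poisson process independent of the jumps and labels. The integrand of (2) is the joint law of $(\Pi_n,U_n)$ (James et al., 2009).

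By the marking theorem, the numbers $M_j(u)$ of species seen exactly $j$ times by time $u$ are independent Poisson variables with means $h_j(\mu_u)/j$. By the mapping theorem, the times at which species are seen for the $j$th time form a Poisson process with mean function $u\mapsto\kappa_j(\mu_u)$.

**LEMMA A.1.** *Let $\mu\in\mathcal T$ and $\ell\le D\le\ell^4$. With probability at least $1-e^{-D}$, for all $i\le n^2$ and $j\ge1$,*
$$|K_{i,j}-\kappa_j(\mu_{U_i})|\le C\big(\sqrt{DK_{i,j}}+D\big),\qquad |S_i-i|\le C\big(\sqrt{Di}+D\big).$$

*Proof.* Use the gamma tail bound $\mathbb P(|S_i-i|>\sqrt{2ix}+x)\le2e^{-x}$ with $x=6D$. Apply it to the first $n^2+1$ points of $(S_i)$. Apply it also, for each $j\le n^2+1$, to the first $n^2+1$ points of the process of $j$th appearances, transformed to unit rate. The total failure probability is at most $e^{-D}$.

If $K_{i,j}=k$, then $\kappa_j(\mu_{U_i})$ lies between the $k$th and $(k+1)$th points of the transformed process, the zeroth point being $0$. This gives the claim for $j\le n^2+1$. For larger $j$, use $K_{i,j}=0$ and $\kappa_j\le\kappa_{n^2+1}$. □

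*Proof (of Proposition 1).* Fix $\varpi$. Let $\Lambda'(\mu)=e^{-\kappa_1(\mu)}\prod_{i=2}^kh_{n_i}(\mu)$ and $\Lambda^*=\sup_{\mathcal T}\Lambda'$, which is finite because $h_j\le\kappa_1$. Maximizing over multiples of $\mu$ shows that the supremum may be restricted to $\kappa_1(\mu)\le n$. Moreover,
$$\Lambda'(\mu)=e^{-\kappa_1(\mu)/n}(1-1/n)^{1-k}\Lambda'\big((1-1/n)\mu\big)\le e^{1-\kappa_1(\mu)/n}\Lambda^*.$$
Since $h_{n_1}(\mu_u)\le u\psi_\mu'(u)$, it follows that
$$P^n_\mu(\varpi)\le e\,\chi(\varpi)\Lambda^*\int_0^\infty e^{-\psi_\mu(u)/n}\psi'_\mu(u)\,du=e\,n\,\chi(\varpi)\Lambda^*. \tag{A3}$$

Now take any $\mu$ with $\kappa_1(\mu)\le n$. We modify it in four steps. Each lowers every $h_j$, $j\le n$, by at most $C$, and raises $\kappa_1$ by at most $C$.

(i) Move the mass of $(0,n^{-2})$, which is at most $n/\log2$, to the point $n^{-2}$. The loss in $h_j$ is at most $jn^{-2}$ times this mass, and $\kappa_1$ does not increase.

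(ii) Let $b\le n$ be the contribution of $(n,\infty)$ to $h_1$. Replace that part by an atom of mass $(1+n)b$ at $n$. No $h_j$ decreases. The contribution to $\kappa_1$ was at least $b$ and is now at most $b+1$. The total mass is now at most $4n^2$.

(iii) Split $[n^{-2},n]$ into $O(\ell)$ intervals, each contained in some $[A,2A]$ with $A\ge n^{-2}$. Let $q=\lceil5\ell\rceil$. By Carathéodory's theorem, the measure on each interval can be replaced by at most $q+1$ atoms in its closure with the same moments of orders $0,\dots,q$. (Ghosal and van der Vaart (2001) use the same device for normal mixtures.) On the disc $|\lambda-3A/2|\le A$, the functions $(1+\lambda)^{-j}$ and $\log(1+1/\lambda)$ are analytic and bounded by $C\ell$. Taylor expansion bounds the total change in their integrals by $C\ell n^22^{-q}\le C$.

(iv) Round each atom up to a multiple of $n^{-4}$. This lowers $h_j$ by at most $4n^2\cdot jn^{-4}$, and does not increase $\kappa_1$.

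Finally, add an atom of sufficiently large constant mass at $1/n$, noting that $(1+1/n)^{-j}\ge1/e$ for $j\le n$. The resulting measure $\mu'$ has $O(\ell^2)$ atoms, all in $[n^{-2},n]$, and total mass $O(n^2)$. It satisfies
$$h_j(\mu')\ge\max\{h_j(\mu),1\}\quad(j\le n),\qquad\kappa_1(\mu')\le\kappa_1(\mu)+C\ell .$$

Increase each mass of $\mu'$ by an arbitrary amount in $[0,1]$. This does not lower any $h_j$, and raises $\kappa_1$ by at most $C\ell^3$. Every measure so obtained therefore has $\Lambda_\varpi\ge e^{-C\ell^3}\Lambda'(\mu)$. After dilation by $n^4$, these measures have integer scales at most $n^5$, and they form a set of $W_0$-probability at least $e^{-C\ell^3}$.

By (A1), $Q_0^n(\varpi)\ge e^{-C\ell^3}\chi(\varpi)\Lambda'(\mu)$. Take the supremum over $\mu$ and compare with (A3). □

For an interval $I$ of length $|I|\ge1$, define the entire function
$$V_I(v)=\pi^{-1/2}\int_Ie^{-(v-y)^2}dy .$$
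It satisfies $V_I\ge1/3$ on $I$. For real $v$ at distance $d$ from the endpoints of $I$, one has $|V_I(v)-\mathbf 1_I(v)|\le e^{-d^2}$. Also,
$$\int_{\mathbb R}|V_I(v+\mathrm iy)|\,dv\le|I|e^{y^2},\qquad|\hat V_I(\xi)|\le|I|e^{-\xi^2/4}, \tag{A4}$$
where $\hat V(\xi)=\int V(v)e^{-\mathrm i\xi v}dv$.

**LEMMA A.2.** *Let $1\le w\le\ell$ and $0\le s\le2\ell$. Consider the functions that are real on $\mathbb R$, and analytic and bounded by $1$ on $|\operatorname{Im}v|<\pi/2$. They can be divided into at most $\exp(ws^2/\pi^2+C\ell^{5/2})$ classes, within each of which any two differ by at most $e^{-s}$ on $[0,w]$.*

*Proof.* Put $p=w+2\sqrt\ell$ and $V=V_{[0,w]}$. On $[0,w]$, the periodization $\sum_{k\in\mathbb Z}(fV)(v+kp)$ differs from $fV$ by at most $Cn^{-4}$. Its Fourier coefficients are $c_k=p^{-1}\widehat{fV}(2\pi k/p)$. Shifting the contour towards $\operatorname{Im}v=\pm\pi/2$ and using (A4) gives $|c_k|\le Ce^{-\pi^2|k|/p}$.

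Let $s'=s+3\log\ell$ and $k_0=ps'/\pi^2=O(\ell^2)$. Classify $f$ by rounding the real and imaginary parts of $c_k$, $|k|\le k_0$, to multiples of $e^{-s'}$. Two functions in the same class differ on $[0,w]$ by at most $C(\ell^2e^{-s'}+n^{-4})\le e^{-s}$. Since $c_{-k}=\bar c_k$, the logarithm of the number of classes is at most
$$\sum_{|k|\le k_0}\Big(s'-\frac{\pi^2|k|}p+C\Big)\le\frac{ps'^2}{\pi^2}+C\ell^2\le\frac{ws^2}{\pi^2}+C\ell^{5/2}.\qquad\square$$

Let $\mathcal M$ be the set of $\mu\in\mathcal T$ with $\kappa_j(\mu)\le C_0(n/j+\ell)$ for all $j$. Since $K_{n,j}\le n/j$, Lemma A.1 with $D=\ell$ allows us to fix $C_0$ so that
$$\mathbb P_\mu(\mu_{U_n}\notin\mathcal M)\le1/n\qquad\text{for all }\mu\in\mathcal T. \tag{A5}$$
Define
$$\mathcal E(\mu)=\frac1{4\pi^2}\sum_{j=1}^n\frac{\log^2(1+h_j(\mu))}j,$$
which is $O(\ell^3)$ on $\mathcal M$.

**LEMMA A.3.** *There is a probability $W_n$, carried by finitely many measures each having finitely many rational atoms, with the following property. For each $\mu\in\mathcal M$ there is $\mu'$ such that $\kappa_1(\mu')\le Cn$, $\kappa_{n+1}(\mu')\le C\ell$,*
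$$h_j(\mu')\ge1,\qquad|h_j(\mu)-h_j(\mu')|^2\le Ch_j(\mu')\qquad(j\le n),$$
*and $-\log W_n\{\mu'\}\le\mathcal E(\mu)+C\ell^{11/4}$.*

*Proof.* The function $h(z)=\int(1+\lambda)^{-z}\mu(d\lambda)$ is analytic for $\operatorname{Re}z>1$, decreasing on $[1,\infty)$, and satisfies $|h(z)|\le h(\operatorname{Re}z)$. Let $B=\lceil\ell^{1/4}\rceil$ and $w=\ell/B$. Call the *type* of $\mu$ the non-increasing sequence
$$d_i=\lceil\log(1+h(e^{iw}))\rceil\in[0,2\ell],\qquad0\le i\le B+1 .$$
There are at most $(C\ell)^{B+2}$ types.

Fix a type. For $0\le i<B$, apply Lemma A.2 on $[0,w+1]$ to
$$f_i(v)=e^{-d_i}h\big(e^{iw}(1+e^v)\big),\qquad\text{with }s_i=d_i-d_{i+2}/2 .$$
Divide the measures of this type into cells according to the classes of all the $f_i$ and the integer part of $h_1$.

Every $j\in\{2,\dots,n\}$ lies in some interval $[2e^{iw},2e^{(i+1)w}]$, so it corresponds to a point $v\in[0,w+1]$ and satisfies $j\le e^{(i+2)w}$. Hence two members $\mu,\tilde\mu$ of a cell satisfy
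$$|h_j(\mu)-h_j(\tilde\mu)|^2\le e^{d_{i+2}}\le e\,(1+h_j(\tilde\mu)).$$
The outer inequality also holds for $j=1$.

We now count the cells. One has $s_i^2\le d_i^2/4+C\ell(d_i-d_{i+2})$, and the differences $d_i-d_{i+2}$ sum to $O(\ell)$. Thus the logarithm of the number of cells is at most
$$\frac w{4\pi^2}\sum_{i<B}d_i^2+C\ell^{11/4}.$$
For $1\le i<B$ and $j\in(e^{(i-1)w},e^{iw}]$ one has $d_i\le1+\log(1+h_j(\mu))$. The sum of $1/j$ over this range is at least $w-1$. As $wd_0^2=O(\ell^{11/4})$, the last display is at most $\mathcal E(\mu)+C\ell^{11/4}$ for every $\mu$ of the given type.

Choose $\tilde\mu$ in each non-empty cell and add $3\delta_{1/n}$. This raises each $h_j$, $j\le n$, by an amount in $[1.1,3]$, and each $\kappa_j$ by $O(\ell)$. Discretize as in the proof of (A2), changing $h_1,\dots,h_n,\kappa_1,\kappa_{n+1}$ by less than $0.1$, and call the result $\mu'$. Let $W_n$ choose a type uniformly, and then a cell of that type uniformly. □

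*Proof (of Proposition 2).* Dilate the measures charged by $W_n$ so that they belong to $\mathcal G$; this does not change their partition laws. Put $W_n=W_0$ for small $n$, and set
$$W=\frac12W_0+\sum_{n\ge1}\frac{W_n}{2n(n+1)} .$$

Fix $\mu\in\mathcal T$. For integers $0\le r\le C\ell^3$ let $I_r=\{u:\mu_u\in\mathcal M,\ \lfloor\mathcal E(\mu_u)\rfloor=r\}$, and put
$$P_r(\varpi)=\chi(\varpi)\int_{I_r}\Lambda_\varpi(\mu_u)\frac{du}u .$$
The total mass of $P_r$ is $p_r=\mathbb P_\mu(U_n\in I_r)$. By (A5), the remainder $P^n_\mu-\sum_rP_r$ has mass at most $1/n$.

Take $u\in I_r$, and let $\mu'$ correspond to $\mu_u$ in Lemma A.3. Write $h_j=h_j(\mu_u)$ and $h_j'=h_j(\mu')$. By (A1),
$$Q^n_*(\varpi)\ge e^{-r-C\ell^{11/4}}\chi(\varpi)\Lambda_\varpi(\mu').$$
Set $b_j=h_j^2/h_j'$ and $b=\sum_{j\le n}b_j/j$, so that $b\le nh_1^2$. Grouping partitions by their numbers $m_j$ of blocks of size $j$ gives
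$$\sum_\varpi\chi(\varpi)\prod_ib_{n_i}=n\sum_{\sum jm_j=n}\ \prod_{j\le n}\frac{(b_j/j)^{m_j}}{m_j!}\le n(e^b-1)\le n^2h_1^2e^b .$$
Furthermore,
$$b-2\kappa_1(\mu_u)+\kappa_1(\mu')\le\sum_{j\le n}\frac{(h_j-h_j')^2}{jh_j'}+\kappa_{n+1}(\mu')\le C\ell .$$
The last three displays give
$$\sum_\varpi\frac{\chi(\varpi)^2\Lambda_\varpi(\mu_u)^2}{Q^n_*(\varpi)}\le h_1(\mu_u)^2\,e^{r+C\ell^{11/4}}. \tag{A6}$$

By the Cauchy–Schwarz inequality,
$$P_r(\varpi)^2\le\int_{I_r}h_1(\mu_u)\frac{du}u\cdot\int_{I_r}\frac{\chi(\varpi)^2\Lambda_\varpi(\mu_u)^2}{h_1(\mu_u)}\frac{du}u .$$
The first integral equals $\int_{I_r}\psi_\mu'(u)\,du\le Cn$. Summing over $\varpi$ and using (A6), we get $\sum_\varpi P_r^2/Q_*^n\le e^{r+C\ell^{11/4}}$. Jensen's inequality then yields
$$\sum_\varpi P_r\log\frac{P_r}{Q^n_*}\le p_r\big(r+C\ell^{11/4}\big)+p_r\log\frac1{p_r}.$$

By Proposition 1, the corresponding sum for the remainder is at most $C\ell^3/n$. There are $O(\ell^3)$ pieces in all. Recombining them by the log-sum inequality costs $O(\log\ell)$, and $\sum_rp_r\log(1/p_r)=O(\log\ell)$. Therefore
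$$\mathrm{KL}(P^n_\mu\,\|\,Q^n_*)\le\mathrm E_\mu\big[\mathcal E(\mu_{U_n})\mathbf 1\{\mu_{U_n}\in\mathcal M\}\big]+C\ell^{11/4}.$$

Finally, $h_j\le2\kappa_{\lceil j/2\rceil}$ because $h_j$ decreases in $j$. On the event of Lemma A.1 with $D=\ell$, this gives
$$\log(1+h_j(\mu_{U_n}))\le\log(1+K_{n,\lceil j/2\rceil})+C\log\ell .$$
Square, divide by $j$ and sum, using $1/(2i-1)+1/(2i)\le1/i+1/i^2$. The result is the sum in (3), with an error $O(\ell^2\log\ell)$. The complementary event contributes $O(\ell^3/n)$. □

*Proof (of Proposition 3).* For $\mu\in\mathcal T(\mu^0,\varepsilon)$, a beta integral gives $h_j(\mu_u)\le2au^\sigma\,\Gamma(\sigma)\Gamma(j-\sigma)/\Gamma(j)$. Hence
$$h_j(\mu_u)\le C(u/j)^\sigma,\qquad\kappa_j(\mu_u)\le C(u/j)^\sigma. \tag{A7}$$

*Upper bound in (4).* Since $\psi_\mu\ge(1-\varepsilon)\psi_{\mu^0}$, we have $\mathrm E_\mu U_n=n\int_0^\infty e^{-\psi_\mu(u)}du\le Cn$. Thus $\mathbb P_\mu(U_n>n\ell)\le C/\ell$. When $U_n\le n\ell$, the count $K_{n,j}$ is at most the number of species seen at least $j$ times by time $n\ell$. By (A7) and the concavity of $\log^2(e+x)$,
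$$\mathrm E_\mu\log^2(1+K_{n,j})\le\log^2\big(e+C(n\ell/j)^\sigma\big)+C\ell .$$
Dividing by $j$ and summing gives $\sigma^2\ell^3/3+O(\ell^2\log\ell)$. Now apply (3).

*Perturbations.* For the lower bound, put $u=n\ell^{-1/\sigma}$ and change variable by $u+\lambda=(u+\beta)e^y$. The density of $\mu^0$ in $y>0$ is
$$a(u+\beta)^\sigma(e^y-1)^{\sigma-1}e^y\ge a(u+\beta)^\sigma y^{\sigma-1}.$$
For a real function $g$ with $|g|\le\varepsilon$, define $\mu^g$ by adding $a(u+\beta)^\sigma y^{\sigma-1}g(-\log y)$ to this density. Then $\mu^g\in\mathcal T(\mu^0,\varepsilon)$, and
$$h_j(\mu^g_u)-h_j(\mu^0_u)=a\Big(\frac{u+\beta}j\Big)^\sigma\Big(\frac u{u+\beta}\Big)^jF(\log j),$$
where
$$F(v)=\int_0^\infty e^{-y}y^{\sigma-1}g(v-\log y)\,dy. \tag{A8}$$
Let $g,\tilde g$ be two such functions, with transforms $F,\tilde F$. The Hellinger affinity between the corresponding laws of $(M_j(u))_{j\ge1}$ is $e^{-d^2/2}$, where, by (A7),
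$$d^2=\sum_j\frac{\big(h_j(\mu_u^g)^{1/2}-h_j(\mu_u^{\tilde g})^{1/2}\big)^2}j\ge c\sum_{j\le u}\Big(\frac uj\Big)^\sigma\frac{(F-\tilde F)(\log j)^2}j. \tag{A9}$$

*A large family.* Let $w=\ell^{3/4}$ and $p=w-8\sqrt\ell$. For $1\le i\le\lfloor(\log u)/w\rfloor$ consider the block $[(i-1)w,iw]$. Let $V_i$ be the window $V_I$ for this block shortened by $2\sqrt\ell$ at each end. The *core* is the block shortened by $4\sqrt\ell$ at each end; it has length $p$. Set
$$s_i=\frac\sigma2(\log u-iw),\qquad\eta_i=\ell^3e^{-s_i}.$$
Let $\mathcal F$ consist of all functions
$$F=\sum_iV_i\Phi_i,\qquad\Phi_i(v)=\sum_{k\ge1}\Big(a_{ik}\cos\frac{2\pi kv}p+b_{ik}\sin\frac{2\pi kv}p\Big),$$
where $a_{ik}$ and $b_{ik}$ are integer multiples of $\eta_i$, of modulus at most $\ell^{-4}e^{-\pi^2k/p}$.

A coefficient can be non-zero only if $\pi^2k/p\le s_i-7\log\ell$. There are thus $O(\ell^2)$ coefficients, all frequencies are at most $\ell$, and $\log|\mathcal F|=O(\ell^3)$. In the other direction,
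$$\log|\mathcal F|\ge2\sum_i\sum_{k\ge1}\Big(s_i-7\log\ell-\frac{\pi^2k}p\Big)_+\ge\frac w{\pi^2}\sum_is_i^2-C\ell^{11/4}\ge\frac{\sigma^2\ell^3}{12\pi^2}-C\ell^{11/4}. \tag{A10}$$

The map (A8) multiplies $e^{\mathrm i\xi v}$ by $\Gamma(\sigma-\mathrm i\xi)$. Each $F\in\mathcal F$ therefore arises from the real function
$$g(v)=\frac1{2\pi}\int\frac{\hat F(\xi)e^{\mathrm i\xi v}}{\Gamma(\sigma-\mathrm i\xi)}\,d\xi .$$
Stirling's formula gives $|\Gamma(\sigma-\mathrm i\xi)|^{-1}\le C(1+|\xi|)^{1/2}e^{\pi|\xi|/2}$. By (A4), each coefficient contributes at most $Cw\ell^{1/2}\ell^{-4}$ to $\sup|g|$. Hence $\sup|g|\le C\ell^{-3/4}\le\varepsilon$, as required.

*Separation.* Two different choices of coefficients differ in some block $i$. The trigonometric polynomial $\Phi=\Phi_i-\tilde\Phi_i$ then has $\sup|\Phi|\ge\eta_i/2$. The core is a full period, and Bernstein's inequality gives $\sup|\Phi'|\le\ell\sup|\Phi|$. So $|\Phi|\ge\eta_i/4$ on a subinterval of the core of length $1/(2\ell)$.

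On the core, $F-\tilde F=\Phi+O(n^{-4})$. Since $\eta_i\ge n^{-1/2}$, we get $|F-\tilde F|\ge\eta_i/5$ on that subinterval. The integers $j$ whose logarithms lie there satisfy $e^{4\sqrt\ell}\le j\le e^{iw}\le u$. Their reciprocals sum to at least $1/(4\ell)$, and for them $(u/j)^\sigma\ge e^{2s_i}$. By (A9), $d^2\ge c\ell^5$.

*Lower bound in (4).* Let $\Theta$ be uniform on $\mathcal F$, and generate the data from the corresponding $\mu^g$. Maximum likelihood based on $(M_j(u))_j$ recovers $\Theta$ except with probability at most $|\mathcal F|e^{-c\ell^5}$.

Let $N$ be the number of arrivals by time $u$. By (A7), $\mathbb P(T\ge x)\le2\psi_{\mu^g}(1/x)\le Cx^{-\sigma}$. Hence
$$\mathbb P(N>n)\le\mathbb P(S_{n+1}\le n/2)+\mathbb P\big(T\ge n/(2u)\big)\le C/\ell .$$
When $N\le n$, the counts $M_j(u)$ are determined by $\Pi_n$ and $N'=\min(N,n+1)$. So $\Theta$ can be recovered from $(\Pi_n,N')$ with error probability at most $C/\ell$. As $N'$ takes at most $n+2$ values, Fano's inequality bounds the mutual information from below:
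$$I(\Theta;\Pi_n)\ge(1-C/\ell)\log|\mathcal F|-\log2-\log(n+2).$$
For any $Q^n$, the average of $\mathrm{KL}(P^n_{\mu^g}\|Q^n)$ over $\mathcal F$ is at least $I(\Theta;\Pi_n)$. Together with (A10), this proves (4).

*Proof of (5).* Inserting $K_{n,j}\le n/j$ in (3) gives the upper bound $\ell^3/(12\pi^2)+O(\ell^{11/4})$. The lower bound follows from (4), since $\sigma<1$ is arbitrary. Finally, $R_n(\mathcal G)=R_n(\mathcal T)$ by (A2) and the lower semicontinuity of the divergence. □

*Proof (of Proposition 4).* The analytic approach follows the spirit of Polyanskiy and Wu (2019). The gain comes from a moment representation available in $\mathcal T$.

*An auxiliary predictor.* On $(0,1)$ put $\rho_u(dy)=\mu\{\lambda:u/(u+\lambda)>y\}\,dy/(1-y)$. By Fubini's theorem,
$$\kappa_{j+1}(\mu_u)=\int y^j\rho_u(dy),\qquad\psi_\mu((1+t)u)=(1+t)\int\frac{\rho_u(dy)}{1+ty}. \tag{A11}$$
Let $r=1-1/\ell$, and define
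$$F(z)=\cos\Big(\frac{2\ell}\pi\operatorname{artanh}\sqrt{rz}\Big).$$
This is even in $\sqrt z$, hence analytic for $|z|<1/r$. There $|F|\le\sqrt n$, because $|\operatorname{Im}\operatorname{artanh}|<\pi/4$ on the unit disc. Also $|F|\le1$ on $[0,1]$, while
$$F(-1/t)=\cosh\Big(\frac{2\ell}\pi\arctan\sqrt{r/t}\Big)\ge cn^{\omega/2}.$$
The function
$$q(z)=\frac{1-F(z)/F(-1/t)}{1+tz}=\sum_{j\ge0}q_jz^j$$
is analytic on the same disc. It is within $Cn^{-\omega/2}$ of $1/(1+tz)$ on $[0,1]$. As $|1+tz|\ge t-1$ for $|z|\ge1$, Cauchy's estimate gives $|q_j|\le Cn^{(1-\omega)/2}r^j$.

Set $\hat K=(1+t)\sum_jq_jK_{n,j+1}$. On the event of Lemma A.1, (A11) gives
$$|\hat K-\psi_\mu((1+t)U_n)|\le C\ell n^{(1-\omega)/2}\sqrt{nD}+Cn^{1-\omega/2}.$$
On the same event, $|K_{n+m}-\psi_\mu(U_{n+m})|\le C\sqrt{nD}$ and $U_{n+m}=(1+t)U_n\{1+O(\sqrt{D/n})\}$. Monotonicity and concavity give $|\psi_\mu(xu)-\psi_\mu(u)|\le|x-1|\psi_\mu(u)$. Consequently, the event
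$$E=\{|\hat K-K_{n+m}|>\Delta\},\qquad\Delta=Cn^{1-\omega/2}\ell\sqrt D,$$
has probability at most $e^{-D}$ under every $\mu\in\mathcal T$. This remains true after truncating $\hat K$ to $[0,n+m]$, which we now do.

*The posterior mean.* Let $Q$ be the law of the observations under $W_0$ or $W$. Being a mixture, it satisfies $Q(E)\le e^{-D}$. By Proposition 1, $P^n_\mu\le e^{C_1\ell^3}Q^n$. Take $D=C_1\ell^3+2\ell$. A change of measure, of the kind used by Kleijn (2021), gives
$$\mathrm E_\mu\,Q(E\mid\Pi_n)\le e^{C_1\ell^3}Q(E)\le n^{-2}.$$
Since $|\tilde K-\hat K|\le\Delta+(n+m)Q(E\mid\Pi_n)$, we obtain $\mathrm E_\mu(\tilde K-K_{n+m})^2\le C\Delta^2\le Cn^{2-\omega}\ell^5$.

*Two indistinguishable priors.* Keep $r=1-1/\ell$, and put
$$N=n(1+1/\ell),\qquad A=\frac4\pi\Big(\frac\ell2+2\log\ell\Big),\qquad\phi(v)=\frac{\sin^2v}{\pi v^2},\qquad x(v)=r\tanh^2v .$$
The Fourier transform of the density $\phi$ vanishes outside $[-2,2]$, so $(1\pm\cos Av)\phi(v)$ are probability densities. Let $\rho^\pm$ be the average of $\delta_r$ and the image of the corresponding density under $x(v)$. Let $\mu^\pm$ be the image of $N\{(1-x)/x\}\rho^\pm(dx)$ under $\lambda=(1-x)/x$.

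For both signs, $\mathrm ET=N$ and $\operatorname{Var}T\le N\ell$. Moreover,
$$h_j(\mu^\pm)=N\int(1-x)x^{j-1}\rho^\pm(dx)\ge\frac{Nr^{j-1}}{2\ell},$$
and
$$h_j(\mu^+)-h_j(\mu^-)=N\int_{\mathbb R}(1-x(v))\,x(v)^{j-1}e^{\mathrm iAv}\phi(v)\,dv .$$
Shift the contour to $\operatorname{Im}v=\pi/4$, where $|x(v)|=r$. The difference is then seen to be at most $CNr^{j-1}n^{-1/2}\ell^{-2}$ in modulus. It follows that
$$\sum_jj^{-1}\big(h_j(\mu^+)^{1/2}-h_j(\mu^-)^{1/2}\big)^2\le C\ell^{-2}.$$

Thus the total variation distance between the two laws of $(M_j(1))_j$ tends to zero. Given these counts, the partition of the arrivals up to time $1$ is uniform among partitions with those counts, for either sign. By Chebyshev's inequality, there are at least $n$ such arrivals with probability tending to one. Hence $\|P^n_{\mu^+}-P^n_{\mu^-}\|_{TV}\to0$.

*Separation of the targets.* Define $\tau$ by $1+\tau=(n+m)/N$, so that $\tau\to t$. We have $U_{n+m}=(1+\tau)\{1+O_{\mathbb P}(\sqrt{\ell/n})\}$ and $\psi_{\mu^\pm}(1+\tau)\le n+m$. Lemma A.1 therefore gives
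$$K_{n+m}=\psi_{\mu^\pm}(1+\tau)+O_{\mathbb P}(\sqrt{n\ell}).$$
The difference between the two centres is
$$\delta=N\int_{\mathbb R}G(x(v))e^{\mathrm iAv}\phi(v)\,dv,\qquad G(x)=\frac{1-x}x\{\log(1+\tau x)-\log(1-x)\}.$$

In the strip $0\le\operatorname{Im}v\le\pi/4$, the integrand is analytic except on the segment from $\mathrm ib$ to $\mathrm i\pi/4$, where $b=\arctan(r\tau)^{-1/2}\to\pi\omega/4$. Across this segment $\log(1+\tau x)$ jumps by $2\pi\mathrm i$, and its singularity at $\mathrm ib$ is integrable.

Move the contour to the top of the strip, passing around the segment. On the top line $G$ is bounded, so that line contributes $O(n^{-1/2})$ to the integral. The segment contributes a term of modulus
$$2\pi\int_b^{\pi/4}\Big(1+\frac{\cot^2y}r\Big)e^{-Ay}\,\frac{\sinh^2y}{\pi y^2}\,dy\ge\frac{c\,e^{-Ab}}A=n^{-\omega/2+o(1)}.$$
As $\omega<1$, we get $|\delta|\ge n^{1-\omega/2-o(1)}$, which is of larger order than $\sqrt{n\ell}$.

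Since the two laws of $\Pi_n$ merge, any predictor errs by at least $|\delta|/4$ with probability at least $1/2-o(1)$ under one of the signs. By (A2), applied at sample size $n+m$, the resulting bound also holds for the supremum over $\mathcal G$. □

*Proof (of Corollary 5).* One has $f^n_\mu(\mathbf y)=\sum_\varpi P^n_\mu(\varpi)f(\mathbf y\mid\varpi)$, and the conditional density $f(\mathbf y\mid\varpi)$ does not depend on $\mu$. Apply Proposition 1 to each term. Then take logarithms and integrate against $f^n$. □
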